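# Limits of partially factorized variational inference when variance components are unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially factorized variational inference for crossed random effects has dimension-free accuracy and convergence guarantees when the approximation of the variance components is held fixed. We study how far these guarantees extend when the variance components are learned. We consider Gaussian random-intercept models with known residual variance, balanced well-connected designs, and inverse gamma or flat priors on the variances.

Our lower bounds concern two factors with $G$ levels each, $n=o(G^2)$ observations in distinct cells, and data in which one factor is weak or absent. The uncertainty quantification fractions of the partially factorized and unfactorized approximations both tend to zero. For fixed $n/G$, partially factorized coordinate ascent needs at least order $n^{1/2}$ sweeps. If $n=o(G^{3/2})$, even the best approximation that makes the factors independent given the variances misses the posterior of the weak variance component entirely. For sparser designs the failure extends to every approximation that has at least as large an evidence lower bound and retains a vanishing fraction of the posterior mutual information between the factors.

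The order $G^{3/2}$ is sharp: above it, on random designs, collapsing the variances is accurate for every response vector. Below it, a randomized correction to the objective, at nearly linear cost per iteration, restores dimension-free accuracy. Both positive results hold for any fixed number of factors.

## 1. Introduction

Goplerud, Papaspiliopoulos and Zanella (2025), henceforth GPZ, showed that mean-field variational inference severely understates posterior uncertainty in large mixed models. They proposed a partial factorization in which a few collapsed parameters may depend on all the others. Their measure of accuracy is the uncertainty quantification fraction, the smallest ratio of approximate to posterior variance over linear functions of the effects. For two crossed factors on a random balanced design, they proved that this fraction stays bounded away from zero and that coordinate ascent converges at a dimension-free rate.

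Those theorems hold the approximation of the variance components fixed, whereas the algorithm used in practice updates it. We ask whether the guarantees survive this step, and whether a richer factorization helps if they do not. Throughout, the likelihood is Gaussian with known residual variance, the design is balanced and well connected, and the variances have inverse gamma or flat priors.

The hard case is a factor with little or no effect. Take two factors with $G$ levels each and a fixed, sufficiently large number of observations per level, in distinct cells. With an inverse gamma prior, the type used by GPZ, the fraction is $O_P(G^{-1/2})$ and coordinate ascent needs at least order $G^{1/2}$ sweeps (Theorem 1). On the same data, the fixed-variance theory evaluated at the fitted variances gives a fraction tending to one.

There are two obstructions. The first is the assumed independence between effects and variances, and it is cheap to remove. The second lies in the objective. The evidence lower bound penalizes any posterior dependence between the factors that the approximation cannot represent. The optimizer avoids that penalty by switching the weak factor off. Theorem 2 shows that this distorts the posterior when $n=o(G^{3/2})$. Theorem 3 shows that, on sparser random designs, it persists under large mixtures, low-rank corrections and the collapsing of a positive fraction of all levels.

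Theorem 4 shows that the threshold $G^{3/2}$ is attained. Theorem 5 shows that it can be passed by correcting the objective. Both are nonasymptotic and hold for every response vector and any fixed number of factors. Section 6 discusses earlier work, and the Supplementary material contains the proofs.

## 2. Mixed models with unknown variance components

We consider

$$
y\mid\theta\sim N\Big(\theta_01_n+\sum_{k=1}^KZ_k\theta_k,\;I\Big),\qquad \theta_k\mid\Sigma_k\sim N(0,\Sigma_kI_{G_k}),\qquad p(\Sigma_k)\propto\Sigma_k^{-a-1}e^{-b/\Sigma_k}. \tag{1}
$$

Here $Z_k$ is the $n\times G_k$ membership matrix of factor $k$, and $\theta_0$ has a flat prior. The prior on the variances is either *inverse gamma*, with $a,b>0$, or *flat*, with $a=-1$ and $b=0$. We write $\pi$ for the joint posterior of $(\theta,\Sigma)$ and put $p=\sum_kG_k$.

The design is balanced if each level of factor $k$ has $d_k=n/G_k$ observations. Let the columns of $H_k$ be the orthonormal Helmert basis of contrasts in $\mathbb R^{G_k}$, and define

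$$
x_k=d_k^{1/2}H_k^T\theta_k,\qquad W=(d_k^{-1/2}Z_kH_k)_{k=1}^K,\qquad u=W^Ty,\qquad A=W^TW-I.
$$

The diagonal blocks of $A$ vanish. With $\Pi_k$ the projection onto block $k$, put

$$
\lambda=\|A\|,\qquad F_k=\|A\Pi_k\|_{\rm F}^2\le\lambda^2G_k,\qquad \delta=\max_kF_k/G_k^{1/2}.
$$

For $K=2$, $\lambda^2$ is the quantity $\lambda_{aux}$ of GPZ.

**Assumption 1.** The design is balanced, $\lambda\le\lambda_0$, and $G_k\ge G_0$ and $bd_k\ge a+1$ for all $k$.

Here $\lambda_0>0$ is a sufficiently small constant and $G_0$ a sufficiently large one. They depend only on $(K,a,b)$, as do the generic positive constants $c$ and $C$.

For two factors with $G$ levels, a uniformly random balanced design without repeated cells and with $d\le G/2$ observations per level has $\lambda=O(d^{-1/2})$ with probability tending to one (Brito et al., 2022; Zhu, 2023). The random designs of GPZ therefore satisfy Assumption 1 once $d$ exceeds a constant.

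We reparameterize by $B_k=d_k\Sigma_k/(1+d_k\Sigma_k)$, and identify $B\in[0,1]^K$ with the matrix $\sum_kB_k\Pi_k$. Define

$$
\Omega(B)=(I+BA)^{-1}B,\qquad \Phi(B)=-\tfrac12\log\det(I+BA),
$$

and let $\nu_k=G_k-1+2a$ and $f_k(t)=t^{-a-1}e^{-bd_k/t}$. Gaussian integration gives

$$
\pi(x\mid B)=N(\Omega u,\Omega),\qquad \pi(B)\propto e^{\Phi(B)+u^T\Omega u/2}\prod_kf_k(B_k)(1-B_k)^{\nu_k/2-1}. \tag{2}
$$

The remaining coordinates involve the level averages $\bar\theta_k$. Given $(x,B)$, they are independent, with

$$
\theta_0+\sum_k\bar\theta_k\sim N(\bar y,1/n),\qquad \bar\theta_k\sim N(0,\Sigma_k/G_k). \tag{3}
$$

## 3. Variational approximations

### 3.1. Families and measures of accuracy

We consider the maximizers of the evidence lower bound, equivalently the minimizers of $\mathrm{KL}(q\|\pi)$, over four families.

| Optimizer | Name | Factorization |
|---|---|---|
| $q_{UF}$ | unfactorized | $q(\theta)\,q(\Sigma)$ |
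| $q_{PF}$ | partially factorized | $q(\theta_0\mid\theta_{1:K})\prod_kq(\theta_k)\;q(\Sigma)$ |
| $q_{CV}$ | collapsed variances | $q(\theta_0,\Sigma\mid\theta_{1:K})\prod_kq(\theta_k)$ |
| $q_{CI}$ | conditionally independent | $q(\theta_0\mid\theta_{1:K},\Sigma)\prod_kq(\theta_k\mid\Sigma)\;q(\Sigma)$ |

The first two are those of GPZ. The third adds the variances to their collapsed set. The fourth is the largest family in which the factors are independent given the variances.

The uncertainty quantification fraction is

$$
\mathrm{UQF}(q\|\pi)=\inf_{v\ne0}\frac{\mathrm{var}_q(v^T\theta)}{\mathrm{var}_\pi(v^T\theta)},
$$

with $\Sigma$ integrated out under both laws. GPZ also assess scalar marginals by total variation distance, which we write as TV. Our upper bounds control both criteria.

**Definition 1.** A distribution $q$ is $\epsilon$-accurate if $\mathrm{TV}\{q(\Sigma),\pi(\Sigma)\}\le\epsilon$ and, for every $V=v^T\theta$,

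$$
|\mathrm{var}_qV-\mathrm{var}_\pi V|\le\epsilon\,\mathrm{var}_\pi V,\qquad |E_qV-E_\pi V|\le\epsilon(\mathrm{var}_\pi V)^{1/2}.
$$

### 3.2. A common fixed-point equation

For $z\in\mathbb R$, let $P_{k,z}$ be the law on $(0,1)$ with density proportional to

$$
f_k(t)(1-t)^{\nu_k/2-1}e^{zt/2}.
$$

Let $\bar\psi_k(z)$ be its mean, and let $\hat\psi_k(z)$ be the unique root in $(0,1)$ of

$$
z=\frac{\nu_k}{1-t}+\frac{2a}t-\frac{2bd_k}{t^2}. \tag{4}
$$

For $h=(h_1,\dots,h_K)$ and $g\in\mathbb R^K$, let $q_{h,g}$ be the distribution with independent blocks

$$
B_k\sim P_{k,|h_k|^2+g_k},\qquad x_k\mid B_k\sim N(B_kh_k,B_kI),
$$

completed by (3).

Call a twice continuously differentiable function $\Psi$ on $[0,1]^K$ *admissible* if $|\partial_k\Psi|\le G_k/2$ and $|\partial_k\partial_l\Psi|\le\lambda(G_kG_l)^{1/2}$. For $\psi\in\{\bar\psi,\hat\psi\}$, define the map $T:(m,\beta)\mapsto(m^+,\beta^+)$ by

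$$
h=u-Am,\quad g=2\nabla\Psi(\beta),\quad z_k=|h_k|^2+g_k,\quad \beta_k^+=\psi_k(z_k),\quad m_k^+=\beta_k^+h_k. \tag{5}
$$

**Proposition 1.** Under Assumption 1, $\Phi$ is admissible. For every admissible $\Psi$, the map $T$ is a contraction with factor $22K\lambda\le1/2$ in the norm $(|m|^2+\sum_kG_k\beta_k^2)^{1/2}$. The optimizers are as follows.

(i) For $\psi=\hat\psi$ and $\Psi=0$, the fixed point gives $q_{PF}(x)=N(m,\beta)$. For $\psi=\hat\psi$ and $\Psi=\Phi$, it gives $q_{UF}(x)=N\{m,\Omega(\beta)\}$. In both cases $\beta_k/(1-\beta_k)=d_k/E_q(1/\Sigma_k)$.

(ii) For $\psi=\bar\psi$ and $\Psi=0$, the fixed point gives $q_{CV}=q_{h,0}$.

(iii) We have $q_{CI}(B)\propto\pi(B)e^{-\Phi(B)}$ and $q_{CI}(x\mid B)=N(\Omega u,B)$, completed by (3).

The remaining combination, $\psi=\bar\psi$ and $\Psi=\Phi$, defines a distribution $q_*=q_{h^*,g^*}$. It is close to $\pi$ for all data, and our lower bounds come from comparing the other fixed points with it.

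## 4. Lower bounds

### 4.1. Designs with a weak factor

**Assumption 2.** We have $K=2$, $G_1=G_2=G\to\infty$ and $d=n/G=o(G)$, and no cell contains more than one observation. The data follow (1) with a fixed true variance $\Sigma_1^0\ge1/d$ and with $0\le d\Sigma_2^0\le G^{-1/2}$.

The co-occurrence matrix has $dG$ unit entries and leading singular value $d$. Hence $F_1=F_2=F=G/d-1$.

Two scales for $B_2$ appear. The posterior lives on the scale $\tau$. Approximations that separate the factors are pushed down to $O(\rho)$ whenever $\rho$ is smaller.

| Prior | $\tau$ | $\rho$ |
|---|---|---|
| inverse gamma | $(d/G)^{1/3}$ | $d/G^{1/2}$ |
| flat | $G^{-1/2}$ | $d/G$ |

**Theorem 1.** Under Assumptions 1 and 2,

$$
\mathrm{UQF}(q_{UF}\|\pi)=O_P(\tau),\qquad \mathrm{UQF}(q_{PF}\|\pi)=O_P\{\min(\tau,\rho)\}.
$$

Let a sweep of coordinate ascent update the factors of $q(\theta)$ and then $q(\Sigma)$, starting from $t=d/E_q(1/\Sigma_2)\ge1$. Let $N$ be the number of sweeps before $t$ is within a factor two of its optimal value. Then $1/N$ satisfies the same respective bounds.

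For fixed $d$, partially factorized coordinate ascent therefore costs at least order $n^{3/2}$ under the inverse gamma prior, and at least order $n^2$ under the flat prior. Acceleration could reduce the cost, but the accuracy bounds concern the optimizer itself.

The fixed-variance formula in Theorem 3 of GPZ equals $1-\lambda(\beta_1\beta_2)^{1/2}$. At the fitted values it tends to one, so it gives no warning of this failure.

### 4.2. Dependence between effects and variances

**Theorem 2.** Under Assumptions 1 and 2, let $q$ be $q_{CV}$ or $q_{CI}$. Then

$$
\mathrm{UQF}(q\|\pi)=O_P(d\rho),\qquad d\rho=\begin{cases}n^2/G^{5/2}&\text{for the inverse gamma prior},\\ n^2/G^3&\text{for the flat prior}.\end{cases}
$$

For either prior, if $n=o(G^{3/2})$ then $\mathrm{TV}\{q(\Sigma_2),\pi(\Sigma_2)\}\to1$ in probability.

Coordinate ascent for $q_{CV}$ converges at a dimension-free rate, as the proof of Proposition 1 shows. On sparse designs it therefore converges quickly to a poor approximation. The equivalence between speed and accuracy that GPZ prove for Gaussian targets does not extend to this posterior.

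### 4.3. Arbitrary approximations with little dependence between factors

The next result assumes no factorization or parametric form. We write $I_q$ for mutual information under $q$.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that $d=o(G^{1/4})$ for the inverse gamma prior, or $d=o(G^{1/2}/\log G)$ for the flat prior. Let $q$ be any data-dependent distribution whose evidence lower bound is at least that of $q_{PF}$. Suppose that

$$
I_q(L_1\theta_1;L_2\theta_2\mid\Sigma)=o_P(F\tau) \tag{6}
$$

for some linear maps $L_1,L_2$, possibly data dependent, whose kernels have total dimension at most $F/(2\lambda^2)$. Then there is a data-dependent linear function $V$ of $\theta_2$, the same for all such $q$, for which

$$
\mathrm{TV}\{q(V),\pi(V)\}\to1,\qquad \mathrm{TV}\{q(\Sigma_2),\pi(\Sigma_2)\}\to1
$$

in probability.

The order in (6) cannot be increased, because the posterior itself has $I_\pi(\theta_1;\theta_2\mid\Sigma)=E_\pi\Phi=O_P(F\tau)$. On random designs $F/(2\lambda^2)\ge cG$. The theorem then covers the optimizers over each of the following families:

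- partial factorizations that collapse up to $cG$ individual levels, however chosen, an extension that GPZ suggest;
- approximations $q(\theta)q(\Sigma)$ with Gaussian $q(\theta)$ and a cross-covariance of rank at most $cG$ between the factors;
- mixtures of $\exp\{o(F\tau)\}$ conditionally independent distributions.

For fixed $d$ and the inverse gamma prior, the last family may have $\exp\{o(G^{2/3})\}$ components.

## 5. Matching upper bounds and practical guidance

### 5.1. Collapsing the variance components

**Theorem 4.** Under Assumption 1, if $\delta\le\lambda_0$, then $q_{CV}$ and $q_{CI}$ are $C(\lambda+\delta)$-accurate for every $y\in\mathbb R^n$.

An iteration of (5) for $q_{CV}$ takes $O(n)$ operations and $K$ one-dimensional integrals.

On the random two-factor designs of Section 2, $\lambda+\delta=O\{(G/n)^{1/2}+G^{3/2}/n\}$. Theorems 2 and 4 thus identify $n\asymp G^{3/2}$ as the threshold for accuracy in the sense of Definition 1, under both priors. Under the flat prior it is also the threshold for the uncertainty quantification fraction alone. Under the inverse gamma prior, the behaviour of that fraction between $G^{5/4}$ and $G^{3/2}$ is left open.

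### 5.2. Correcting the objective

The objective omits the term $\Phi$. Evaluating it exactly requires a large determinant, but one random vector estimates it well enough. Draw $\xi\sim N(0,I)$ once, put $J=2+\lceil\log p\rceil$, and define

$$
\Psi_\xi(\beta)=\frac12\sum_{j=2}^J\frac{(-1)^j}j\,\xi^T(\beta A)^j\xi .
$$

**Theorem 5.** Under Assumption 1, $q_*$ is $C\lambda$-accurate for every $y$. With probability at least $1-C\lambda$ over $\xi$, the function $\Psi_\xi$ is admissible and, for every $y$, the fixed point of (5) with $\psi=\bar\psi$ and $\Psi=\Psi_\xi$ gives a $C\lambda$-accurate $q_{h,g}$. Each iteration takes $O(n\log p)$ operations and $K$ one-dimensional integrals.

Up to the constant multiplying $\lambda$, this recovers the fixed-variance guarantee $\mathrm{UQF}\ge1-\lambda$ of GPZ, with no condition on $\delta$. The distribution $q_*$ belongs to the conditionally independent family. That family therefore always contains a good approximation, and Theorem 2 shows that the evidence lower bound can fail to select it.

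In practice, $\delta$ can be computed from the co-occurrence counts before fitting. When it is small, collapsing the variances suffices. In particular, on random designs with a weak factor and $G^{3/2}\ll n\ll G^2$, the approximation $q_{CV}$ is asymptotically accurate while the more expensive $q_{UF}$ is not. When $\delta$ is large, Theorem 5 still applies.

## 6. Connections to earlier work

The closest result is that of Lee and Deb (2026). They study a mean-field empirical Bayes point estimator in regression with independent design entries and an interior true parameter. It is efficient when $p=o(n^{2/3})$ and biased beyond that order, and their debiasing extends the range to $p=o(n^{3/4})$. The exponent $3/2$ thus already appears in their work, and Mukherjee et al. (2023) prove related consistency results. Our results concern the full posterior, including the boundary, where variances fail as well as locations. Theorem 3 applies to all approximations satisfying an information constraint. For Gaussian effects, Theorem 5 reaches $n$ proportional to $p$.

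The spectral analyses of crossed models by Papaspiliopoulos et al. (2020) and Pandolfi et al. (2024), like that of GPZ, condition on the variances.

Several of the underlying mechanisms are classical. Morris (1983) and Kass and Steffey (1989) describe the variance lost by plugging in hyperparameters. Meng and van Dyk (1998) discuss slow EM convergence for small variance components. Turner and Sahani (2011) observe that variational bounds can bias parameters towards regions where the bound is tight.

The term $g$ in (5) is a reaction term in the sense of Thouless et al. (1977); see Celentano et al. (2023) for linear models. The estimator $\Psi_\xi$ follows Hutchinson (1989) and Barry and Pace (1999). The operator norm in Lemma 4 is the order-$1/2$ dependence measure of Lapidoth and Pfister (2019).

## 7. Future work

We have not treated an unknown residual variance, binomial likelihoods or half-$t$ priors, and we have not optimized $\lambda_0$. Balance is what reduces each factor to the single log-concave law $P_{k,z}$, so unbalanced designs need a different argument.

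## Supplementary material

### S1. Proofs for Section 3

We use three standard facts about log-concavity. For the first two see Lovász and Vempala (2007, §5). For the third see Borell (1973) or Bobkov and Madiman (2011).

**(L1)** An affine function $Y$ of a log-concave random vector satisfies $\|Y\|_4\le C\|Y\|_1$.

**(L2)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ has maximum between $c/\sigma$ and $C/\sigma$. Its mean and mode differ by at most $C\sigma$.

**(L3)** If $\varphi$ is integrable and log-concave on $(0,\infty)$, then $j\mapsto\Gamma(j)^{-1}\int_0^\infty\kappa^{j-1}\varphi(\kappa)\,d\kappa$ is log-concave for $j\ge1$.

We drop the index $k$ when a single block is involved. Since $bd\ge a+1$, the function $f$ is nondecreasing on $(0,1)$ and $(\log f)''(t)\le-bd/t^3$. In particular $P_z$ is log-concave.

**Lemma 1.** For $\psi\in\{\bar\psi,\hat\psi\}$ and all $z$,

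$$
0<\psi'\le(1-\psi)^2/\nu,\qquad z(1-\psi)\le\nu .
$$

If $B\sim P_z$, then $\mathrm{var}(B)=2\bar\psi'(z)$, and $t=B/(1-B)$ satisfies $\|t\|_2\le CEt$.

*Proof.* In (4), the term $2a/t-2bd/t^2$ is nonpositive and increasing. This gives both inequalities for $\hat\psi$.

For $\bar\psi$, differentiation in $z$ gives $2\bar\psi'=\mathrm{var}(B)$. The variable $\kappa=1-B$ has density proportional to

$$
\kappa^{\nu/2-1}e^{-z\kappa/2}f(1-\kappa)1(\kappa<1).
$$

For $z>0$ this is a gamma density times a nonincreasing function, so $E\kappa\le\nu/z$. By (L3),

$$
E\kappa^2\le(1+2/\nu)(E\kappa)^2,\qquad E\kappa^{-4}\le\{\nu/(\nu-8)\}^4(E\kappa)^{-4}.
$$

The first inequality bounds $\bar\psi'$. The second, with (L1) and Jensen's inequality, gives

$$
\|t\|_2\le\|B\|_4\|\kappa^{-1}\|_4\le C\,EB/(1-EB)\le CEt. \qquad\square
$$

*Proof of Proposition 1.* Put $S=A(I+BA)^{-1}=A-A\Omega A$. This matrix is symmetric with $\|S\|\le2\lambda$. Also $B/(1+\lambda)\preceq\Omega\preceq B/(1-\lambda)$. Differentiation gives

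$$
2\partial_k\Phi=\mathrm{tr}(\Pi_kA\Omega A\Pi_k)\in[0,2F_k],\qquad 2\partial_k\partial_l\Phi=\|\Pi_kS\Pi_l\|_{\rm F}^2\le4\lambda^2\min(G_k,G_l). \tag{S1}
$$

Thus $\Phi$ is admissible.

Give $(h,g)$ the norm $(|h|^2+\sum_kg_k^2/G_k)^{1/2}$. The map $(m,\beta)\mapsto(h,g)$ is $2K\lambda$-Lipschitz, with values in the convex set where all $|g_k|\le G_k$. In scaled coordinates, one block of the map $(h,g)\mapsto(m^+,\beta^+)$ has Jacobian

$$
\psi\begin{pmatrix}I&0\\0&0\end{pmatrix}+\psi'\begin{pmatrix}h\\G^{1/2}\end{pmatrix}\begin{pmatrix}2h\\G^{1/2}\end{pmatrix}^T.
$$

By Lemma 1,

$$
\psi'(|h|^2+G)\le\psi'(z+2G)\le1+2G/\nu\le5. \tag{S2}
$$

The second map is therefore $11$-Lipschitz, which proves the contraction claim.

For fixed $B$, the best approximation to $\pi(\theta\mid B)$ with independent factors has $x\sim N(\Omega u,B)$, completed by (3). Its divergence is $\Phi(B)$, because $\mathrm{tr}(BA)=0$. The chain rule for divergence now gives (iii).

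For (i), let $a_k=a+G_k/2$. For every $R>0$,

$$
\int_0^\infty\Sigma^{-a_k-1}e^{-R/\Sigma}\,d\Sigma=e^{c_k}\max_\Sigma\Sigma^{-a_k}e^{-R/\Sigma},\qquad e^{c_k}=\Gamma(a_k)(e/a_k)^{a_k}\ge a_k^{-1/2}.
$$

Optimize first over $q(\Sigma)$, using this identity with $R=b+E_q|\theta_k|^2/2$, and then over $q(\theta)$. This gives

$$
\mathrm{KL}(q_{PF}\|\pi)=\min_B\{\Phi(B)-\log\tilde\pi(B)\}-\sum_kc_k, \tag{S3}
$$

where $\tilde\pi(B)=\pi(B)\prod_kB_k(1-B_k)$ is the posterior density of $(\log\Sigma_k)_k$. The same formula without $\Phi$ holds for $q_{UF}$. The maximizing $\Sigma$ in the identity is $R/a_k=1/E_q(1/\Sigma_k)$.

By (2), $\tilde\pi$ vanishes on the boundary of the cube, so the minima are attained in the interior. We have $\partial_k(u^T\Omega u)=|h_k|^2$ for $h=u-A\Omega u$. The stationarity equations are therefore the fixed-point equations of (5) with $\psi=\hat\psi$.

For (ii), the optimal conditional factor is $\pi(\theta_0\mid\theta_{1:K})\prod_k\pi(\Sigma_k\mid\theta_k)$. The problem is thus equivalent to mean-field approximation with blocks $(\theta_k,\Sigma_k)$, after integrating out $\theta_0$. The coordinate update of block $k$ is the corresponding block of $q_{h,0}$, with $h_k=(u-AE_qx)_k$.

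By the Jacobian bound, each sweep multiplies the largest blockwise distance of $E_qx$ from the fixed point by at most $11K^{1/2}\lambda$. From any start with finite divergence, the divergence decreases along the sweeps and converges to its value at the fixed point. That point is therefore the optimizer. $\square$

### S2. Proofs for Section 5

Write $\pi_1=\pi$ and $\pi_0=q_{CI}$. The following comparison also underlies the lower bounds.

**Proposition 2.** Under Assumption 1, let $q=q_{h,g}$ come from the fixed point $(m,\beta)$ of (5), with $\psi=\bar\psi$ and admissible $\Psi$. For $s\in\{0,1\}$, define

$$
\epsilon=\lambda+\max_k\frac{|g_k-2s\,\partial_k\Phi(\beta)|}{G_k^{1/2}},\qquad X^2=\sum_k(|h_k|^2+G_k)(B_k-\beta_k)^2,\qquad r=\frac{\pi_s(B)}{q(B)}.
$$

There is $\epsilon_0>0$, not depending on $\lambda_0$, such that $\epsilon\le\epsilon_0$ implies

$$
E_qe^{cX^2}\le C,\qquad |\log r|\le C\epsilon(1+X^2),\qquad \|r-1\|_{L^2(q)}\le C\epsilon\le1. \tag{S4}
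$$

In that case $q$ satisfies Definition 1 with target $\pi_s$ and accuracy $C\epsilon$.

*Proof.* *Concentration.* Under $q_{h',g}$, the covariance of $x_k$ is $\bar\psi I+2\bar\psi'h_k'h_k'^T$. By (S2) it is at most $11I$ for every $h'$. Linear exponential tilting changes only $h$, so

$$
E_q\exp\{w^T(x_k-m_k)\}\le\exp(11|w|^2/2).
$$

Jensen's inequality conditional on $B$ shows that $|h_k|(B_k-\beta_k)$ is sub-Gaussian with a constant parameter. The same holds for $G_k^{1/2}(B_k-\beta_k)$, since all exponential tilts of $P_{k,z}$ have variance at most $2/\nu_k$. This proves the first bound in (S4).

*Density ratio.* Since $u-h=Am$,

$$
\frac{\pi(x,B)}{q(x,B)}\propto\exp\{-\tfrac12(x-m)^TA(x-m)-\tfrac12g\cdot B\}.
$$

Under $q$, given $B$, we have $x-m\sim N(e,B)$, where $e=(B-\beta)h$ and $|e|\le X$. Integrating over $x$ and using Proposition 1(iii) gives

$$
r\propto\exp\{s\Phi(B)-\tfrac12g\cdot B-\tfrac12e^TSe\},\qquad E_{\pi_s}(x\mid B)=m+e-BSe. \tag{S5}
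$$

By Taylor's theorem and (S1), the exponent differs from its value at $\beta$ by at most $C\epsilon(1+X^2)$. For small $\epsilon$, the first bound in (S4) shows that the exponential of this difference is within $C\epsilon$ of one in $L^2(q)$. Normalizing proves the rest of (S4), and hence the total variation bound.

*Contrasts.* Fix $w$ with $\mathrm{var}_q(w^Tx)=1$. Put $Q=w^TBw$, $Y=w^Te$ and $R=w^TBSe$. Then $E_qY=0$ and $E_qQ+E_qY^2=1$.

Both $Q\ge0$ and $Y$ are affine in $B$, so (L1) bounds their $L^4(q)$ norms by $C$. Also $|R|\le2\lambda Q^{1/2}X$, so $\|R\|_4\le C\lambda$. The conditional variance of $w^Tx$ under $\pi_s$ is $\{1+O(\lambda)\}Q$. By (S4) and Hölder's inequality,

$$
E_q(rQ)=E_qQ+O(\epsilon),\qquad E_q\{r(Y-R)^2\}=E_qY^2+O(\epsilon),\qquad E_q\{r(Y-R)\}=O(\epsilon).
$$

With (S5), these give the required comparisons of the mean and variance of $w^Tx$.

*Level averages.* Under both laws, the coordinates in (3) are uncorrelated with each other and with $x$, and they have the same means. It remains to compare $E\Sigma_k$. Lemma 1 and (S4) give

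$$
|E_{\pi_s}\Sigma_k-E_q\Sigma_k|\le\|r-1\|_2\|\Sigma_k\|_2\le C\epsilon E_q\Sigma_k. \qquad\square
$$

*Proof of Theorem 4.* Apply Proposition 2 to $q_{CV}$, for which $g=0$. With $s=1$, (S1) gives $\epsilon\le\lambda+2\delta$. With $s=0$, we have $\epsilon=\lambda$. The two comparisons together prove both claims. $\square$

*Proof of Theorem 5.* For $q_*$, take $s=1$ and $\epsilon=\lambda$.

For a word $\mathbf k=(k_1,\dots,k_j)$, let $A_{\mathbf k}=\Pi_{k_1}A\cdots\Pi_{k_j}A$ and $G_{\mathbf k}=\min_iG_{k_i}$. This matrix has norm at most $\lambda^j$ and rank at most $G_{\mathbf k}$. Put

$$
\Delta_{\mathbf k}=1(j\le J)\,\xi^TA_{\mathbf k}\xi-\mathrm{tr}A_{\mathbf k}.
$$

The power series of the log determinant gives

$$
\Psi_\xi(\beta)-\Phi(\beta)=\frac12\sum_{j\ge2}\frac{(-1)^j}j\sum_{\mathbf k}\beta_{k_1}\cdots\beta_{k_j}\Delta_{\mathbf k}.
$$

Let $\Xi=\sum_{j\ge2}j\sum_{\mathbf k}|\Delta_{\mathbf k}|/G_{\mathbf k}^{1/2}$. Only words containing $k$ contribute to a derivative in $\beta_k$. Hence $|\partial_k(\Psi_\xi-\Phi)|$ and $|\partial_k\partial_l(\Psi_\xi-\Phi)|$ are at most $\Xi G_k^{1/2}/2$ throughout the cube.

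Since $\mathrm{var}(\xi^TA_{\mathbf k}\xi)\le2\|A_{\mathbf k}\|_{\rm F}^2$,

$$
E\Xi\le2^{1/2}\sum_{j\ge2}j(K\lambda)^j+p^{1/2}\sum_{j>J}j(K\lambda)^j\le C\lambda^2 .
$$

Thus $\Xi\le\lambda$ with probability at least $1-C\lambda$, and this event does not involve $y$. On it, (S1) shows that $\Psi_\xi$ is admissible, and Proposition 2 applies with $s=1$ and $\epsilon\le2\lambda$.

Multiplication by $A=W^TW-I$ costs $O(n)$. Reverse differentiation through $J$ such multiplications computes $\nabla\Psi_\xi$ in $O(nJ)$ operations. $\square$

### S3. Proofs for Section 4

Assumptions 1 and 2 hold throughout. We have $G^{-1/2}\le\tau\to0$. Also $\rho/\tau=(d\tau)^{1/2}$ for the inverse gamma prior, and $\rho/\tau=d\tau$ for the flat prior.

If $\sigma_j$ are the singular values of $A_{12}$, then $\sum_j\sigma_j^2=F$ and

$$
\Phi(B)=-\tfrac12\sum_j\log(1-B_1B_2\sigma_j^2)\le B_2F. \tag{S6}
$$

**Lemma 2.** Let $\psi\in\{\bar\psi,\hat\psi\}$ and $B\sim P_z$.

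(i) If $z\ge3G/2$, then $z\{1-\psi(z)\}=G+O(G^{1/2}+dG/z)$.

(ii) If $z=G+O(G\tau)$, then $\psi(z)\asymp\tau$ and $\mathrm{var}(B)\asymp1/G$. For fixed $\zeta>0$,

$$
P_z(\zeta\tau/2\le B\le\zeta\tau)\ge\exp\{-O_\zeta(G\tau^2)\}.
$$

Moreover, $\limsup_GP_z(B\le\zeta\tau)\to0$ as $\zeta\to0$.

(iii) If $d\tau\to0$ and $z\le G-F/4$, then $\psi(z)=O(\rho)$ and $G\,\mathrm{var}(B)=O(d\rho)$.

*Proof.* Both $\hat\psi(z)$ and any interior mode of $P_z$ solve

$$
\frac{2bd}{t^2}-\frac{2a'}t=\frac{\nu'}{1-t}-z, \tag{S7}
$$

with $(a',\nu')=(a,\nu)$ and $(a+1,\nu-2)$ respectively. The left side is nonnegative and nonincreasing, and the right side is increasing.

In (i), both roots exist and satisfy $1-t\le\nu'/z\le3/4$. Hence $z(1-t)=\nu'+O(dG/z)$. By (L2) and Lemma 1, the mean differs from the mode by $O(G^{1/2}/z)$.

*Flat prior.* In (ii), put $c_G=(z-\nu+2)/(2G^{1/2})$, which is bounded. The unnormalized density of $w=G^{1/2}B$ is $\{1+o(1)\}\exp(c_Gw-w^2/4)$, uniformly on bounded sets. It is dominated by $\exp(c_Gw-w^2/8)$. This proves the assertions about $P_z$. For $w=G^{1/2}\hat\psi$, equation (4) reads $\{1+o(1)\}w-2/w=O(1)$, so $w\asymp1$.

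In (iii), $D=\nu-2-z\ge F/8$ for large $G$. The density is $e^{-Dt/2}$ times a nonincreasing function, so $EB^2\le8/D^2$. Equation (4) gives $\hat\psi\le2/D$. These are the stated bounds.

*Inverse gamma prior.* In (ii), set $t=w\tau$ and divide (S7) by $G\tau$. For fixed $w$, the two sides become $2b/w^2+o(1)$ and $w+O(1)$. Both roots are therefore of order $\tau$. Lemma 1 bounds the standard deviation by $CG^{-1/2}=o(\tau)$. The mean is thus of order $\tau$ by (L2), and Chebyshev's inequality gives the last assertion of (ii).

The log density $\ell$ satisfies $|\ell''|=O(G)$ on every interval $[c_1\tau,c_2\tau]$ with fixed $0<c_1<c_2$. The density is thus comparable to its maximum within distance $G^{-1/2}$ of the mode. Its maximum is therefore $O(G^{1/2})$, and (L2) gives $\mathrm{var}(B)\asymp1/G$. On the whole interval, $\ell$ varies by $O(G\tau^2)$, which gives the probability bound.

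In (iii), (S7) gives $2bd/t^2\ge F/8$, so both roots are $O(\rho)$. Let $t_0$ be the mode. On $(0,2t_0)$ we have $-\ell''\ge bd/(8t_0^3)$. Hence $\ell$ falls by at least one within distance $\Delta=4\{t_0^3/(bd)\}^{1/2}=o(t_0)$ on each side.

By concavity, the maximum density is at least $c/\Delta$. Now (L2) gives $\bar\psi=O(\rho)$ and $G\,\mathrm{var}(B)=O(G\rho^3/d)=O(d\rho)$. $\square$

Put $\omega=d\Sigma_1^0/(1+d\Sigma_1^0)\ge1/2$. When $\Sigma_2^0=0$, the centred Gaussian vectors $u_1$ and $u_2-\omega A_{21}u_1$ have covariances $I/(1-\omega)$ and $I-\omega A_{21}A_{12}$. Allowing $d\Sigma_2^0\le G^{-1/2}$ changes each by $O(G^{-1/2})$ in operator norm. By Chebyshev's inequality, the event

$$
\big|(1-\omega)|u_1|^2-G\big|\le MG^{1/2},\qquad \big||u_2-\omega A_{21}u_1|^2-G+\omega F\big|\le MG^{1/2} \tag{S8}
$$

has probability arbitrarily close to one for large fixed $M$.

From now on we work on this event. Constants in $O(\cdot)$ and $\asymp$ may depend on $M$ and $\Sigma_1^0$.

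**Lemma 3.** For $\psi\in\{\bar\psi,\hat\psi\}$ and $\Psi=s\Phi$ with $s\in\{0,1\}$, the fixed point satisfies, for large $G$,

$$
\beta_1=\omega+o(1),\qquad 1-\beta_1\asymp1/d,\qquad |h_1|^2\asymp dG,\qquad G/2\le|h_2|^2\le2G,
$$

and

$$
z_2=G-(1-s)\omega F+O(G\tau). \tag{S9}
$$

*Proof.* Apply $T$ to the state $m^\circ=(\omega u_1,0)$, $\beta^\circ=(\omega,0)$. By (S6),

$$
h^\circ=(u_1,\;u_2-\omega A_{21}u_1),\qquad g^\circ=(0,\;s\omega F).
$$

Since $d(1-\omega)\asymp1$, (S8) and Lemma 2(i) give $1-\psi(z_1^\circ)=(1-\omega)\{1+O(G^{-1/2})\}$. Also $z_2^\circ=G-(1-s)\omega F+O(G^{1/2})$. Monotonicity and Lemma 2(ii) then give $\psi(z_2^\circ)=O(\tau)$.

Thus $T$ moves this state by $O(G^{1/2}\tau)$. By contraction, the fixed point lies within twice that distance. Consequently

$$
|\beta-\beta^\circ|=O(\tau),\qquad |h-h^\circ|=O(G^{1/2}\tau),\qquad |g-g^\circ|=O(G\tau).
$$

These give (S9), the estimate of $\beta_1$ and the bounds on $h$. They also give $z_1\sim z_1^\circ$, so Lemma 2(i) yields $1-\beta_1\asymp1/d$. $\square$

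All three lower bounds use the linear function

$$
V=h_2^{*T}x_2/|h_2^*|.
$$

By Theorem 5, Lemma 3 with $s=1$, and Lemma 2(ii),

$$
\mathrm{var}_\pi V\ge\tfrac12|h_2^*|^2\,\mathrm{var}_{q_*}(B_2)\asymp1. \tag{S10}
$$

In proving the $O_P$ bounds we may pass to subsequences. We can therefore assume that $d\tau$ either tends to zero or is bounded away from zero.

- In the first case $G\tau=o(F)$, so (S9) gives $z_2\le G-F/4$ whenever $s=0$.
- In the second case $\tau=O(\rho)$, and $d\rho$ is bounded away from zero.

*Proof of Theorem 1.* Proposition 1 gives $\mathrm{var}_qV\le2\beta_2$ for both approximations. By (S9), monotonicity and Lemma 2(ii), $\beta_2=O(\tau)$. For $q_{PF}$, Lemma 2(iii) and the two cases above also give $\beta_2=O(\rho)$. Dividing by (S10) proves the accuracy bounds.

The update of $q(\Sigma_2)$ is $(G+2a)t^+=2bd+dE_q|\theta_2|^2$. In both algorithms, the preceding update of $q(\theta)$ gives

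$$
dE_q|\theta_2|^2=t+E_q|x_2|^2\ge t+(G-1)\frac t{1+t}\ge\frac{Gt}{1+t}.
$$

Hence $1/t^+\le(1+2|a|/G)(1+1/t)$. After $j\le G$ sweeps, $1/t\le e^{2|a|}(j+1)$.

The optimal value is $\beta_2/(1-\beta_2)$, so $N\ge\min(G,\,c/\beta_2-1)$. The claim follows because $\min(\tau,\rho)\ge1/G$ and $\tau\to0$. $\square$

*Proof of Theorem 2.* Let unstarred quantities refer to $q_{CV}$. We have

$$
\mathrm{var}_{q_{CV}}V\le\beta_2+2G\,\mathrm{var}_{q_{CV}}(B_2).
$$

This is $O(1)$ by Lemma 1. It is $O(d\rho)$ by Lemma 2(iii) when $d\tau\to0$. Proposition 2 with $s=0$ transfers these bounds to $q_{CI}$. With (S10), this proves the first claim.

By (S4) and the Cauchy–Schwarz inequality, every event $D$ determined by $B$ satisfies

$$
\pi(D)\le2q_*(D)^{1/2},\qquad q_{CI}(D)\le2q_{CV}(D)^{1/2}. \tag{S11}
$$

It therefore suffices to separate the laws of $B_2$ under $q_*$ and $q_{CV}$ when $d=o(G^{1/2})$.

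For the flat prior, $d\tau\to0$. Then $E_{q_{CV}}B_2=o(\tau)$, whereas $B_2/\tau$ is bounded away from zero in $q_*$-probability by Lemma 2(ii).

For the inverse gamma prior, the two maps $T$ differ only through $g$, and $|g_k^*|\le2F$. By the Lipschitz bounds in the proof of Proposition 1, their fixed points are within $CF/G^{1/2}$. Hence

$$
\big||h_2^*|^2-|h_2|^2\big|\le C\lambda F,
$$

where $C$ does not depend on $M$. By (S6), $g_2^*\ge\beta_1^*F\ge\{1/2-o(1)\}F$. For small $\lambda_0$, it follows that $z_2^*-z_2\ge F/4$.

Lemma 2(ii) gives $\bar\psi'\asymp1/G$ on $[z_2^*-G\tau,z_2^*]$. Thus $\beta_2^*-\beta_2$ is at least of order $\min(F/G,\tau)$, which is much larger than $G^{-1/2}$. Both laws have standard deviation $O(G^{-1/2})$, so Chebyshev's inequality separates them. $\square$

**Lemma 4.** Let $\gamma$ be a nondegenerate Gaussian law for a pair of vectors $(U_1,U_2)$, with canonical correlations $\varrho_j$. For every law $q$,

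$$
\mathrm{KL}(q\|\gamma)+I_q(U_1;U_2)\ge\frac14\sum_j\varrho_j^2.
$$

*Proof.* We may assume that the left side is finite. Let $q_1,q_2$ be the marginal densities. Jensen's inequality bounds the left side below by

$$
-2\log\iint(\gamma q_1q_2)^{1/2}\ge-2\log\|\gamma^{1/2}\|_{\rm op},
$$

where $\gamma^{1/2}$ is viewed as an integral kernel between $L^2$ spaces.

In canonical coordinates this kernel is a tensor product, and unpaired coordinates contribute norm one. For a pair with correlation $\varrho$, put $\chi=(1-\varrho^2)^{1/2}$. After rescaling, its kernel is

$$
\{\chi/(2\pi)\}^{1/2}\exp\{-(v^2-2\varrho vw+w^2)/4\}.
$$

Direct integration shows that $e^{-\chi w^2/4}$ is a positive eigenfunction, with eigenvalue $\{2\chi/(1+\chi)\}^{1/2}$. By Schur's test, this eigenvalue is the norm. Finally,

$$
\log\frac{1+\chi}{2\chi}\ge-\frac12\log\chi\ge\frac{\varrho^2}4. \qquad\square
$$

*Proof of Theorem 3.* The hypotheses on $d$ imply $G\tau^2+\log G=o(F\tau)$.

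*Step 1: $\mathrm{KL}(q\|\pi)=o(F\tau)$.* Fix $\zeta>0$ and consider

$$
D_\zeta=\{\zeta\tau/2\le B_2\le\zeta\tau,\;\;|h_1^*|\,|B_1-\beta_1^*|\le5\}.
$$

Under $q_*$ the two conditions are independent. The second has probability at least $1/2$, by (S2) and Chebyshev's inequality. On $D_\zeta$ we have $X^2=O_\zeta(G\tau^2)$, where $X$ refers to $q_*$. Lemma 2(ii) and (S4) therefore give

$$
\pi(D_\zeta)\ge\exp\{-O_\zeta(G\tau^2)\}.
$$

By Lemma 3, $1/|h_1^*|=o(1-\beta_1^*)$, so $D_\zeta$ has bounded area in the coordinates $\log\Sigma$. Some point of $D_\zeta$ thus has $-\log\tilde\pi\le O_\zeta(G\tau^2)$. At that point, (S6) gives $\Phi\le\zeta F\tau$. By (S3),

$$
\mathrm{KL}(q\|\pi)\le\mathrm{KL}(q_{PF}\|\pi)\le\zeta F\tau+O_\zeta(G\tau^2)+O(\log G).
$$

Since $\zeta$ is arbitrary, the claim follows.

*Step 2: $E_q(B_1B_2)=o_P(\tau)$.* Given $B$, the nonzero posterior canonical correlations of $(\theta_1,\theta_2)$ are $(B_1B_2)^{1/2}\sigma_j$. We may take $L_1$ and $L_2$ to be surjective.

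In suitable orthonormal bases, applying these maps deletes at most $F/(2\lambda^2)$ rows and columns of the whitened cross-covariance matrix. Each has squared norm at most $B_1B_2\lambda^2$. The remaining squared canonical correlations therefore sum to at least $B_1B_2F/2$.

Apply Lemma 4 conditionally on $B$. The chain rule and data processing for divergence give

$$
\frac F8E_q(B_1B_2)\le\mathrm{KL}(q\|\pi)+I_q(L_1\theta_1;L_2\theta_2\mid\Sigma)=o_P(F\tau).
$$

*Step 3: separation.* Let $\mathcal X=\{X\le G^{1/2}/8\}$. By (S4) and (S11), $\pi(\mathcal X^c)\le Ce^{-cG}$. On $\mathcal X$ we have $B_1\ge1/4$.

By (S5), the posterior law of $V$ given $B$ is Gaussian with variance at most $2B_2$. Its mean differs from $B_2|h_2^*|$ by at most $2\lambda B_2X$. On $\mathcal X$, that mean lies between $B_2G^{1/2}/2$ and $2B_2G^{1/2}$. Since $G\tau\to\infty$, Lemma 2(ii) and (S11) give

$$
\lim_{\zeta\to0}\liminf_G\;\pi\big(B_2\ge\zeta\tau,\;V\ge\zeta\tau G^{1/2}/4\big)=1. \tag{S12}
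$$

For any event $D$, data processing gives

$$
q(D)\le\frac{\mathrm{KL}(q\|\pi)+\log2}{\log\{1/\pi(D)\}}. \tag{S13}
$$

Step 1 thus implies $q(\mathcal X^c)\to0$. Step 2 and Markov's inequality then imply $q(B_2>\zeta\tau/16)\to0$ in probability, for each fixed $\zeta$.

Finally, a Gaussian tail bound gives

$$
\pi\big(\mathcal X,\;B_2\le\zeta\tau/16,\;V\ge\zeta\tau G^{1/2}/4\big)\le e^{-\zeta G\tau/16}.
$$

By (S13) and Step 1, this event also has vanishing probability under $q$. Hence $q(V\ge\zeta\tau G^{1/2}/4)\to0$ in probability. Comparison with (S12) proves both assertions. $\square$
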